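\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\fbar}{{\overline F}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Proper scoring rules for survival times\\ without densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note extends Dawid's hazard-based scoring rule from absolutely
continuous survival distributions to all survival distributions. The
extended rule is proper under every independent right-censoring process.
It is strictly proper for distributions made up of a density and atoms at
arbitrary, unspecified times. Some false forecasts outside this class tie
with the truth, and we show that this is unavoidable: for a finite
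survival time in the class with positive density, no rule proper for all
distributions has a set of ties with smaller closure. More generally, a
Borel class that is closed under mixing and bounded reweighting admits a
rule that is strictly proper, whatever the censoring, if and only if the
class is dominated.
\end{abstract}

\section{Survival data and propriety}
\label{sec:data}

The survival time $T$ and the censoring time $C$ are independent, with
values in $[0,\infty]$. The data are $M=\min\{T,C\}$ and
$\Delta=\ind(T\le C,\,T<\infty)$. A \emph{distribution} is any Borel
probability measure $P$ on $[0,\infty]$, and $\fbar_P(u):=P(u,\infty]$.
We take $0\cdot\infty=0$.

A scoring rule on a class $\cP$ of distributions attaches to each forecast
$Q\in\cP$ a Borel function
$(m,\delta)\mapsto S(m,\delta,Q)\in(-\infty,\infty]$. Nothing is assumed
about its dependence on $Q$. When $T\sim P$ and $C=c<\infty$, the expected
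score is
\begin{equation}
\label{eq:Sc}
S_c(P,Q)=\int_{[0,c]}S(u,1,Q)\,P(du)+S(c,0,Q)\,\fbar_P(c).
\end{equation}
We impose the usual regularity condition \cite{gr}: for $P,Q\in\cP$ this
expectation exists in $(-\infty,\infty]$, and the entropy
$H_c(P):=S_c(P,P)$ is finite. The discrepancy is
$d_c(P,Q):=S_c(P,Q)-H_c(P)$.

Because the censoring process is unknown, we call $S$ \emph{proper on
$\cP$} when $d_c(P,Q)\ge0$ for all $P,Q\in\cP$ and \emph{all}
$c\in[0,\infty)$. It is \emph{strictly proper} if, in addition,
$d_c(P,Q)=0$ only when $P$ and $Q$ agree on $[0,c]$. We say that $Q$
\emph{ties with} the truth $P$ if $d_c(P,Q)=0$ for every $c\in[0,\infty)$.

Dawid \cite{dawid} proves propriety for a family of Bregman scores of the
hazard function, when truth and forecast are both absolutely continuous.
Theorem~\ref{thm:main} below removes that hypothesis.
Theorems~\ref{thm:ties} and~\ref{thm:dom} show how much strictness any
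rule can keep once it is removed.

\section{A scoring rule for the hazard measure}
\label{sec:rule}

Fix a non-atomic measure $\nu$ on $[0,\infty)$, finite on bounded sets.
The main case is Lebesgue measure. Let $\cP_\nu$ be the class of
distributions whose non-atomic part is absolutely continuous with respect
to $\nu$. The atoms may be anywhere, so $\cP_\nu$ is not dominated by any
$\sigma$-finite measure.

An arbitrary distribution $Q$ has the hazard measure
$\Lambda_Q(du):=Q(du)/Q[u,\infty]$, carried by
$\{u<\infty:Q[u,\infty]>0\}$. Put $h_Q(u):=\Lambda_Q\{u\}\in[0,1]$, and
let $\Lambda_Q^{\rm na}$ be the non-atomic part of $\Lambda_Q$. The
product formula \cite{gj} recovers $Q$:
\begin{equation}
\label{eq:prod}
\fbar_Q(t)=\exp\{-\Lambda_Q^{\rm na}[0,t]\}\prod_{u\le t}\{1-h_Q(u)\}
\qquad(t<\infty).
\end{equation}
Write the Lebesgue decomposition of the hazard measure as
\[
\Lambda_Q=\lambda_Q\,\nu+\Lambda_Q^\perp .
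\]
We fix a Borel version of $\lambda_Q\ge0$ that \emph{equals $+\infty$ on a
$\nu$-null set carrying $\Lambda_Q^\perp$}. Any such version will do. In
particular $\lambda_Q(u)=\infty$ whenever $h_Q(u)>0$.

Let $\psi$ be continuous and strictly concave on $[0,\infty)$. For $x>0$
let $\psi'(x)$ be a fixed supergradient, and let $\psi'(0)\le\infty$ be the
right derivative. We require
\begin{equation}
\label{eq:norm}
\psi(0)=0,\qquad \psi'(\infty):=\lim_{x\to\infty}\psi'(x)=0 .
\end{equation}
Then $\psi$, $\psi'$ and $\gamma(x):=\psi(x)-x\psi'(x)$ are all
non-negative. Our rule is
\begin{equation}
\label{eq:rule}
\begin{split}
S(m,\delta,Q)={}&\int_0^m\gamma\{\lambda_Q(u)\}\,\nu(du)
+\psi'\{\lambda_Q(m)\}\,\delta\\
&+\sum_{u\le m}\{h_Q(u)-\delta\,\ind(u=m)\}^2 .
\end{split}
\end{equation}
The integral makes sense because $\lambda_Q$ is finite $\nu$-almost
everywhere. The sum runs over finite $u$ and has countably many non-zero
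terms.

If $\nu$ is Lebesgue measure and $Q$ is absolutely continuous, the sum
equals $\delta$. Thus \eqref{eq:rule} is then the rule of \cite{dawid},
apart from a term that does not involve $Q$. Adding an affine function to
$\psi$ also contributes only such a term. The real content of
\eqref{eq:norm} is therefore that $\psi'(\infty)>-\infty$, which is shown
in \S\ref{sec:steep} to be necessary.

\section{Fixed censoring}
\label{sec:fixed}

Let $P$ and $Q$ be arbitrary distributions, and let $C=c<\infty$. For
finite $u$, put $G(u):=\Pr(M\ge u)=P[u,\infty]\,\ind(u\le c)$. Then
\begin{equation}
\label{eq:comp}
\Pr(M\in du,\ \Delta=1)=G(u)\,\Lambda_P(du).
\end{equation}
By Tonelli's theorem, the first line of \eqref{eq:rule} has expectation
\[
\int\{\gamma(\lambda_Q)+\lambda_P\,\psi'(\lambda_Q)\}\,G\,d\nu
+\int\psi'(\lambda_Q)\,G\,d\Lambda_P^\perp .
\]
The second integral vanishes when $Q=P$, since $\lambda_P=\infty$ almost
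everywhere for $\Lambda_P^\perp$.

The sum in \eqref{eq:rule} equals
$\sum_{u\le m}h_Q(u)^2+\delta\{1-2h_Q(m)\}$, a non-negative term plus a
bounded one. By \eqref{eq:comp} its expectation is
\[
\Pr(\Delta=1)-\sum_u h_P(u)^2G(u)+\sum_u\{h_Q(u)-h_P(u)\}^2G(u),
\]
where $\sum h_P^2G\le\sum h_PG\le1$. The entropy is therefore
\begin{equation}
\label{eq:H}
H_c(P)=\int\psi(\lambda_P)\,G\,d\nu+\Pr(\Delta=1)-\sum_u h_P(u)^2G(u).
\end{equation}
This is finite, because $\psi(x)\le\psi(1)(1+x)$ and
$\int\lambda_PG\,d\nu\le1$.

For finite $a,b\ge0$ put $\rho(a,b):=\gamma(b)+a\psi'(b)-\psi(a)$. By
strict concavity $\rho(a,b)\ge0$, with equality exactly when $a=b$.
Subtracting \eqref{eq:H} from the expected score gives
\begin{equation}
\label{eq:d}
\begin{split}
d_c(P,Q)={}&\int\rho(\lambda_P,\lambda_Q)\,G\,d\nu
+\int\psi'(\lambda_Q)\,G\,d\Lambda_P^\perp\\
&+\sum_u\{h_Q(u)-h_P(u)\}^2G(u).
\end{split}
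\end{equation}
Each term is non-negative, so \eqref{eq:rule} is proper on the class of
all distributions.

\section{Random censoring}
\label{sec:rand}

Now let $C$ have any distribution $\Pi$ on $[0,\infty]$. By independence,
$G(u):=\Pr(M\ge u)=P[u,\infty]\,\Pi[u,\infty]$, and \eqref{eq:comp} still
holds. The same calculation shows that the expected score is
$S(P,Q)=H(P)+d(P,Q)$, where $H$ and $d$ are the right sides of
\eqref{eq:H} and \eqref{eq:d} with this $G$. The entropy is finite when
$\int G\,d\nu<\infty$. If $\psi'(0)<\infty$, then $\psi(x)\le\psi'(0)x$
gives $H(P)\le\psi'(0)+1$ for every $P$ and $\Pi$.

To find when $d$ vanishes, take $P\in\cP_\nu$, leave $Q$ arbitrary, and
let $B$ be the initial interval $\{u<\infty:G(u)>0\}$. The first and third
terms of \eqref{eq:d} vanish exactly when, on $B$, we have
$\lambda_Q=\lambda_P$ $\nu$-almost everywhere and $h_Q=h_P$. The second
term then vanishes too. Indeed $\Lambda_P^\perp$ is purely atomic, and each
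of its atoms in $B$ is an atom of $Q$, where $\lambda_Q=\infty$. Hence
$d(P,Q)=0$ if and only if
\begin{equation}
\label{eq:zero}
\Lambda_Q=\Lambda_P+\eta\ \text{ on $B$, with $\eta\ge0$ non-atomic and
singular to $\nu$.}
\end{equation}

If also $Q\in\cP_\nu$, then $\eta=0$, and $P$ and $Q$ agree on $B$ by
\eqref{eq:prod}. Either $B=\{u<\infty:\Pi[u,\infty]>0\}$, or $B$ is smaller
than this set. In the latter case $P(B)=1$, and so $P=Q$. We have proved
the following.

\begin{theorem}
\label{thm:main}
The rule \eqref{eq:rule} is proper on the class of all distributions and
strictly proper on $\cP_\nu$. Under any independent censoring distribution
$\Pi$ it satisfies $S(P,Q)\ge S(P,P)$ for all distributions $P$ and $Q$.

If $P\in\cP_\nu$ and $H(P)<\infty$, equality holds exactly when
\eqref{eq:zero} does. For $Q\in\cP_\nu$ this means that $P$ and $Q$ agree
on $\{u<\infty:\Pi[u,\infty]>0\}$. The condition $H(P)<\infty$ is automatic
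if $\psi'(0)<\infty$ or $\nu$ is finite.
\end{theorem}

\subsection{Estimation}

The total score of a sample $(m_i,\delta_i)$ can now be minimised over all
distributions at once. Let $r(u)$ count the individuals with $m_i\ge u$,
and $n(u)$ the failures observed at $u$. The sums in \eqref{eq:rule} add up
to
\[
\sum_u\bigl[n(u)\{1-h_Q(u)\}^2+\{r(u)-n(u)\}\,h_Q(u)^2\bigr],
\]
which is least when $h_Q=n/r$ wherever $r>0$. For the purely atomic
distribution with these hazards, and with any remaining mass at $\infty$,
the other two non-negative terms of \eqref{eq:rule} are zero. So the
Kaplan--Meier estimate is a minimum-score estimate among all
distributions, for every $\psi$ and $\nu$.

\section{Unavoidable ties}
\label{sec:ties}

By \eqref{eq:zero}, our rule does not penalise an added singular continuous
hazard. We now show that every proper rule has ties of this kind.

Call a class $\cP$ \emph{solid} if it is closed under bounded reweighting:
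whenever $P\in\cP$ and a distribution $Q$ satisfies $Q\le kP$ for some
constant $k$, then $Q\in\cP$. Throughout this section, $S$ is an
\emph{arbitrary} proper rule on a solid class $\cP$.

The plan is as follows. Propriety for every $c$ makes the discrepancy
additive over time. It follows that, if a constant multiple of the hazard
has positive discrepancy, then so does a rapidly oscillating multiple,
uniformly in the frequency. On the other hand, a category argument produces
a forecast at which the discrepancy of such oscillations tends to zero.

\subsection{Splitting the discrepancy}

If $P$ and $Q$ agree on $[0,c]$, then $S_c(P,\cdot)=S_c(Q,\cdot)$, and
hence $d_c(P,Q)=-d_c(Q,P)$. Propriety gives
\begin{equation}
\label{eq:agree}
d_c(P,Q)=0\quad\text{whenever $P,Q\in\cP$ agree on $[0,c]$.}
\end{equation}

Fix $Q\in\cP$ and $0\le s<t<\infty$ with $\fbar_Q(s)>0$. Let
$\cE(Q)\subseteq\cP$ consist of the distributions $P$ with
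$k^{-1}Q\le P\le kQ$ for some $k$. Since entropies are finite, all expected
scores between members of $\cE(Q)$ are finite. For $P\in\cE(Q)$, write
$\widehat P$ for the function $u\mapsto\fbar_P(u)/\fbar_P(s)$ on $[s,t]$.
By \eqref{eq:Sc} there is a function $L$ such that
\[
S_t(P,P')-S_s(P,P')=\fbar_P(s)\,L(\widehat P,P')
\qquad(P,P'\in\cE(Q)).
\]

We first show that $L(\widehat P,P)$ depends only on $\widehat P$. Take
$P_0,P_1\in\cE(Q)$ with $\widehat P_0=\widehat P_1$, and put
$P_\alpha:=(1-\alpha)P_0+\alpha P_1$. For $\alpha$ in some open interval
containing $[0,1]$, we have $P_\alpha\in\cE(Q)$ and
$\widehat P_\alpha=\widehat P_0$. On that interval
$H_c(P_\alpha)=\min_\beta S_c(P_\alpha,P_\beta)$ is a finite concave
function of $\alpha$. It is thus locally Lipschitz, and wherever it is
differentiable its derivative is $S_c(P_1,P_\alpha)-S_c(P_0,P_\alpha)$.

Let $f(\alpha):=\fbar_{P_\alpha}(s)$, which is affine and positive, and let
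$g(\alpha):=L(\widehat P_0,P_\alpha)$. Then
$fg=H_t(P_\alpha)-H_s(P_\alpha)$. So $g$ is locally Lipschitz and, almost
everywhere,
\[
(fg)'=\{f(1)-f(0)\}\,g=f'g .
\]
Hence $g'=0$ almost everywhere, and $g(0)=g(1)$, as required.

It follows that
\[
e_{s,t}(P):=\frac{d_t(P,Q)-d_s(P,Q)}{\fbar_P(s)}
=L(\widehat P,Q)-L(\widehat P,P)
\]
depends on $P$ only through $\widehat P$. To find its sign, we may
therefore replace $P$ by the member
$P^*:=Q|_{[0,s]}+\fbar_Q(s)\,P(\,\cdot\mid T>s)$ of $\cE(Q)$. By
\eqref{eq:agree}, $e_{s,t}(P^*)=d_t(P^*,Q)/\fbar_Q(s)\ge0$. In summary:

\begin{lemma}
\label{lem:split}
For $P\in\cE(Q)$ we have $d_t(P,Q)=d_s(P,Q)+\fbar_P(s)\,e_{s,t}(P)$, where
$e_{s,t}(P)$ is non-negative and depends on $P$ only through $\widehat P$.
\end{lemma}

\subsection{A family of perturbations}
\label{sec:family}

For a distribution $P$ and a non-atomic measure $\eta$ on $[0,\infty)$,
finite on bounded sets, let $P^\eta$ be the distribution with survivor
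function $\fbar_P(u)\exp(-\eta[0,u])$. It is $P$ with the extra hazard
$\eta$.

For the rest of this section we fix:
\begin{itemize}
\item a distribution $P$ and a time $\tau\in(0,\infty)$ with
$\fbar_P(\tau)>0$;
\item a compact nowhere dense set $X\subset\mathbb R$, a compact set
$K\subseteq[0,\tau]$, and a continuous map $\xi:K\to X$;
\item a Borel kernel $(\mu_x)_{x\in X}$, where $\mu_x$ has mass at most $1$
and is carried by $\xi^{-1}(x)$;
\item a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$.
\end{itemize}
The simplest instance has $K=X$, with $\xi$ the identity and $\mu_x$ the
unit mass at $x$.

Let $I$ range over bounded intervals of positive length $|I|$. Call a
finite non-negative measure $\pi$ \emph{$\omega$-smooth} if
$\sup_{|I|\le r}\pi(I)/\omega(|I|)\to0$ as $r\to0$. Such a measure is
non-atomic, and for $\omega\equiv1$ the converse holds. Let $\cM(Y)$ be the
set of $\omega$-smooth measures carried by a compact set $Y\subseteq X$.
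Give $\cM:=\cM(X)$ the metric
\[
\|\pi-\pi'\|:=\sup_I|\pi(I)-\pi'(I)|/\omega(|I|).
\]
Since $X$ is bounded, convergence in this metric implies uniform
convergence of distribution functions, and hence weak convergence. A Cauchy
sequence likewise has a uniform limit. That limit is also the limit in the
metric, and so it is $\omega$-smooth. Thus $\cM$ is complete, and each
$\cM(Y)$ is closed.

For $\sigma\in\cM$, say that $\pi_n\to\sigma$ \emph{boundedly} if
$0\le\pi_n\le2\sigma$ and $\sup_I|\pi_n(I)-\sigma(I)|\to0$. In that case
$\pi_n\in\cM$, and
\begin{equation}
\label{eq:bdd}
\|\pi_n-\sigma\|\to0,\qquad
\int g\,d\pi_n\to\int g\,d\sigma\quad\text{for all }g\in L^1(\sigma).
\end{equation}
For the first statement, use $|\pi_n(I)-\sigma(I)|\le\sigma(I)$ when
$|I|\le r$, and $\omega(|I|)\ge\omega(r)$ otherwise. For the second,
approximate $g$ in $L^1(\sigma)$ by continuous functions.

For $\pi\in\cM$ put $\mu_\pi:=\int\mu_x\,\pi(dx)$. This measure is
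non-atomic, because $\mu_\pi\{u\}\le\pi\{\xi(u)\}$ for $u\in K$. Write
$P_\pi:=P^{\mu_\pi}$ and $W_\pi(u):=\exp(-\mu_\pi[0,u])$, so that
\begin{equation}
\label{eq:Ppi}
P_\pi(du)=W_\pi(u)\,\{P(du)+\fbar_P(u)\,\mu_\pi(du)\}.
\end{equation}
In particular $P_\pi$ lies between two positive multiples of $P+\mu_\pi$.
\emph{We assume that $P_\pi\in\cP$ for every $\pi\in\cM$.} With
$a_Q(u):=S(u,1,Q)$, we have
\begin{equation}
\label{eq:three}
\begin{split}
S_c(P_\pi,Q)={}&\int_{[0,c]}a_QW_\pi\,dP
+\int_{[0,c]}a_QW_\pi\fbar_P\,d\mu_\pi\\
&+S(c,0,Q)\,\fbar_P(c)\,W_\pi(c).
\end{split}
\end{equation}

We need two continuity properties of \eqref{eq:three} at $c=\tau$. Fix
$\sigma\in\cM$ and $Q=P_\sigma$. Since $H_\tau(Q)$ is finite, $S(\tau,0,Q)$
is finite, and $a_Q$ is integrable on $[0,\tau]$ against both $P$ and
$\mu_\sigma$. Consider the following countably many functions of $x$, all
in $L^1(\sigma)$:
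\begin{equation}
\label{eq:tests}
A(x):=\int|a_Q|\,d\mu_x,\qquad \mu_x[0,v],\qquad
\int\phi\,a_Q\fbar_P\,d\mu_x .
\end{equation}
Here $v\ge0$ is rational, $\phi$ is a polynomial with rational
coefficients, and the last function is defined where $A<\infty$.

Suppose that $\pi_n,\pi\in\cM$, and that $\int g\,d\pi_n\to\int g\,d\pi$,
with all integrals finite, for each function $g$ in \eqref{eq:tests}. Then
$W_{\pi_n}\to W_\pi$ at the rationals. The convergence is uniform, because
these functions are monotone, continuous, and constant after $\tau$. The
signed measures $a_Q\fbar_P\mu_{\pi_n}$ on $[0,\tau]$ are bounded in total
variation, and converge to $a_Q\fbar_P\mu_\pi$ against each $\phi$. They
therefore converge against every continuous function. So all three terms of
\eqref{eq:three} converge, and $S_\tau(P_{\pi_n},Q)\to S_\tau(P_\pi,Q)$.

By \eqref{eq:bdd}, this applies when $\pi_n\to\sigma$ boundedly. It also
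applies to any convergent sequence in $\cM(Y)$, provided that all the
functions \eqref{eq:tests} are finite and continuous on $Y$. Lusin's
theorem supplies such compact sets $Y$ with $\sigma(X\setminus Y)$ as small
as we please. Thus:

\begin{lemma}
\label{lem:cont}
Let $\sigma\in\cM$.
\begin{enumerate}
\item[(a)] If $\pi_n\to\sigma$ boundedly, then
$S_\tau(P_{\pi_n},P_\sigma)\to H_\tau(P_\sigma)$.
\item[(b)] There are compact sets $Y_j\subseteq X$, with
$\sigma(X\setminus Y_j)\to0$, such that
$\pi\mapsto S_\tau(P_\pi,P_\sigma)$ is finite and continuous on each
$\cM(Y_j)$.
\end{enumerate}
\end{lemma}

\subsection{A point of continuity of the entropy}

Put $J(\pi):=H_\tau(P_\pi)$. By a \emph{cell} we mean a set
$U=\{\pi\in\cM(Y):\|\pi-\pi'\|<r\}$, where $Y\subseteq X$ is compact,
$\pi'\in\cM(Y)$ and $r>0$.

Given such a cell and a real number $\ell>\inf_UJ$, choose $\sigma\in U$
with $J(\sigma)<\ell$. Take the sets $Y_j$ of Lemma~\ref{lem:cont}(b),
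intersected with $Y$. The restrictions $\sigma_j:=\sigma|_{Y_j}$ tend to
$\sigma$ boundedly. By \eqref{eq:bdd} and Lemma~\ref{lem:cont}(a), we can
fix $j$ with $\sigma_j\in U$ and $S_\tau(P_{\sigma_j},P_\sigma)<\ell$. By
Lemma~\ref{lem:cont}(b) and propriety, every sufficiently small cell
$U'\subseteq\cM(Y_j)$ centred at $\sigma_j$ has its closure in $U$ and
satisfies
\[
J(\pi)\le S_\tau(P_\pi,P_\sigma)<\ell\qquad(\pi\in U').
\]

Start from any open ball $U_1$ of $\cM$ and repeat this step. We obtain
cells $U_n$, with radii tending to $0$ and
$\overline{U}_{n+1}\subseteq U_n$, such that
\[
J<\ell_n:=\max\Bigl\{\inf_{U_n}J+\frac1n,\ -n\Bigr\}
\quad\text{on }U_{n+1}.
\]
By completeness some $\pi$ lies in every $U_n$. Since $J(\pi)$ is finite,
$\ell_n>J(\pi)\ge-n$ for all large $n$. For these $n$ we have
$\ell_n=\inf_{U_n}J+1/n$, so $J$ varies by at most $1/n$ on $U_{n+1}$.

If $\pi_k\to\pi$ boundedly, then $\pi_k$ is carried by every set that
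carries $\pi$, and $\|\pi_k-\pi\|\to0$. So the sequence eventually stays in
each $U_n$. As $U_1$ was arbitrary, we obtain:

\begin{lemma}
\label{lem:baire}
There is a dense set of $\pi\in\cM$ such that
$H_\tau(P_{\pi_k})\to H_\tau(P_\pi)$ whenever $\pi_k\to\pi$ boundedly.
\end{lemma}

\subsection{Oscillating the hazard}

Take $\pi$ as in Lemma~\ref{lem:baire}, put $Q:=P_\pi$, and fix
$0<\theta<1$.

Since $X$ is nowhere dense and $\pi$ is non-atomic, finitely many cuts at
points outside $X$ divide $X$ into consecutive compact pieces of $\pi$-mass
at most $1/n$. Working from left to right, give each piece a sign opposite
to that of the signed mass accumulated so far (either sign if that mass is
zero). This defines a continuous function $\chi_n:X\to\{-1,1\}$ with
$|\int_I\chi_n\,d\pi|\le2/n$ for every interval $I$. Both sequences
\[
\pi_n^\pm:=\{1\pm(1-\theta)\chi_n\}\,\pi
\]
tend to $\pi$ boundedly. Write $P_n^\pm:=P_{\pi_n^\pm}$.
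Lemmas~\ref{lem:cont}(a) and~\ref{lem:baire} give
\begin{equation}
\label{eq:osc}
d_\tau(P_n^\pm,Q)=S_\tau(P_n^\pm,Q)-H_\tau(P_n^\pm)\longrightarrow0 .
\end{equation}

By \eqref{eq:Ppi}, $P_n^\pm$ and $P_{\theta\pi}$ belong to $\cE(Q)$. Because
$\mu_x$ is carried by $\xi^{-1}(x)$,
\[
\mu_{\pi_n^\pm}=\{1\pm(1-\theta)\,\chi_n\circ\xi\}\,\mu_\pi .
\]
The function $\chi_n\circ\xi$ is uniformly continuous on $K$. So there is a
partition $0=t_0<\dots<t_N=\tau$ such that it is constant on each
$K\cap(t_{j-1},t_j]$. For each $j$, at least one of $\mu_{\pi_n^+}$ and
$\mu_{\pi_n^-}$ therefore equals $\theta\mu_\pi$ on $(t_{j-1},t_j]$.
Writing $e_j$ for $e_{t_{j-1},t_j}$, we get from Lemma~\ref{lem:split}
\[
e_j(P_n^+)+e_j(P_n^-)\ge e_j(P_{\theta\pi}).
\]
On $[0,\tau]$ the survivor functions of $P_n^\pm$ are at least
$\kappa:=\fbar_P(\tau)W_{2\pi}(\tau)>0$, a constant free of $n$. All our
distributions have the same mass at $0$, so their discrepancies $d_0$
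vanish by \eqref{eq:agree}. Summing Lemma~\ref{lem:split} over the
partition yields
\[
d_\tau(P_n^+,Q)+d_\tau(P_n^-,Q)\ \ge\ \kappa\sum_je_j(P_{\theta\pi})
\ \ge\ \kappa\,d_\tau(P_{\theta\pi},Q).
\]
With \eqref{eq:osc}, this forces $d_\tau(P_{\theta\pi},Q)=0$.

Lemma~\ref{lem:split} extends the conclusion to every $c$. For $c<\tau$ it
gives $0\le d_c\le d_\tau$. For $c>\tau$ it gives
$e_{\tau,c}(P_{\theta\pi})=e_{\tau,c}(Q)=0$, because the two distributions
agree conditionally on $T>\tau$.

Finally we let $\theta\to0$, under the further assumption that $a_P$ is
bounded on $K$. For $0<\theta<1$ we now have
\[
S_c(P_{\theta\pi},Q)=H_c(P_{\theta\pi})\le S_c(P_{\theta\pi},P).
\]
Both $a_Q$ and $a_P$ are integrable on $[0,c]$ against $P$ and $\mu_\pi$,
and for both forecasts the last term of \eqref{eq:three} is finite. So
dominated convergence in \eqref{eq:three} gives $S_c(P,Q)\le S_c(P,P)$, and
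propriety gives equality. We have established:

\begin{proposition}
\label{prop:ties}
In the setting of \S\ref{sec:family}, there is a dense set of $\pi\in\cM$
such that the forecast $P_\pi$ ties with the truth $P_{\theta\pi}$ for
every $0<\theta<1$. If $S(\cdot,1,P)$ is bounded on $K$, these forecasts
also tie with the truth $P$.
\end{proposition}

\section{Limits to strict propriety}
\label{sec:limits}

\subsection{The smallest set of ties}

Let $P$ be a distribution on $[0,\infty)$ whose absolutely continuous part
has an almost everywhere positive density. Let $\omega$ be positive and
non-decreasing, with $\omega(r)/r\to\infty$ as $r\to0$; one choice is
$\omega\equiv1$. Suppose that $S$ is proper on a solid class containing
$P^\pi$ for every compactly supported $\omega$-smooth $\pi$ on
$[0,\infty)$.

Take any non-atomic $\eta$, finite on bounded sets, and any $\epsilon>0$.
Choose $\tau>0$ with $0<\fbar_P(\tau)<\epsilon$. By linear interpolation,
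there is a measure $\eta'$ on $[0,\tau]$, with bounded density, such that
$|\eta'[0,u]-\eta[0,u]|<\epsilon/3$ for $u\le\tau$.

Since $H_\tau(P)$ is finite, $S(u,1,P)$ is finite for Lebesgue-almost all
$u\le\tau$. So there is a compact set $X\subset[0,\tau]$ of irrational
numbers, on which $S(\cdot,1,P)$ is bounded, with
$\eta'([0,\tau]\setminus X)<\epsilon/3$. The restriction $\eta'|_X$ is
$\omega$-smooth, because $r/\omega(r)\to0$.

Apply Proposition~\ref{prop:ties} with $K=X$, $\xi$ the identity and
$\mu_x$ the unit mass at $x$. It gives $\pi$ such that $P^\pi$ ties with
$P$, and so close to $\eta'|_X$ that $|\pi[0,u]-\eta[0,u]|<\epsilon$ for
$u\le\tau$. The survivor functions of $P^\pi$ and $P^\eta$ differ by less
than $\epsilon$ up to $\tau$, and both are below $\epsilon$ afterwards.

Compare this with the rule \eqref{eq:rule}, when $\nu$ is Lebesgue measure
and $P\in\cP_\nu$. If $Q$ ties with $P$ under that rule, then
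$\Lambda_Q=\Lambda_P+\eta$ with $\eta$ non-atomic, by \eqref{eq:zero}. Since
$\lambda_Q=\lambda_P>0$ almost everywhere, $\fbar_Q$ is positive at all
finite times, so $\eta$ is finite on bounded sets. Hence $Q=P^\eta$ by
\eqref{eq:prod}. The two conclusions match.

\begin{theorem}
\label{thm:ties}
For $P$, $\omega$ and $S$ as above, every $P^\eta$ is a limit, in the
uniform distance between survivor functions, of forecasts that tie with
$P$.

If $P$ has no singular continuous part, and $\nu$ is Lebesgue measure, the
forecasts that tie with $P$ under \eqref{eq:rule} have exactly the same
closure as the set of all $P^\eta$. This closure is contained in the
corresponding closure for any rule that is proper on all distributions.
\end{theorem}

\subsection{Dominated classes}

Say that $\cP$ is \emph{closed under mixing} if it contains
$\int Q_x\,\pi(dx)$ whenever $x\mapsto Q_x\in\cP$ is a Borel kernel and
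$\pi$ is a probability measure. Let $\cP$ be solid and closed under mixing.
Assume also that it is Borel in the weak topology, or more generally
analytic (a continuous image of a Polish space). We determine when it
admits a strictly proper rule.

If $\cP$ is dominated, we may take the dominating measure to be finite. Let
$\nu$ be its non-atomic part. Then $\cP\subseteq\cP_\nu$, and
Theorem~\ref{thm:main} provides a strictly proper rule.

Suppose that $\cP$ is not dominated. Let $\tau^*\le\infty$ be the least
value such that $[0,\tau^*]$ carries every member, and let $\cP(\tau)$
consist of the members carried by $[0,\tau]$. If $\cP(\tau)$ were dominated
for every $\tau<\tau^*$, then by solidity $\cP$ would be dominated by a
countable combination of the dominating measures and a unit mass at
$\tau^*$. So we can fix $\tau<\tau^*$ with $\cP(\tau)$ undominated, and
$P\in\cP$ with $\fbar_P(\tau)>0$.

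A maximal family of mutually singular members of $\cP(\tau)$ is
uncountable. For if it were $\{Q_i\}$, some member would have a non-zero
part singular to $\sum2^{-i}Q_i$. By solidity that part, once normalised,
could be added to the family.

The class $\cP(\tau)$ is relatively closed in $\cP$, so it is the image of
a complete separable metric space $Z$ under a continuous map
$z\mapsto Q_z$. Choose one preimage for each member of our uncountable
family, and keep only the condensation points. This leaves a non-empty set
$Z_0\subseteq Z$, without isolated points, that indexes mutually singular
distributions.

We construct open sets $V_w\subseteq Z$ meeting $Z_0$, indexed by finite
binary strings $w$, starting with $V_\emptyset=Z$. Write $w^-$ for $w$
without its last digit. At stage $n\ge1$, choose distinct points
$z_w\in Z_0\cap V_{w^-}$ for the $2^n$ strings of length $n$. By mutual
singularity and inner regularity, there are relatively open sets
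$O_w\subseteq[0,\tau]$, with disjoint closures, such that
\begin{equation}
\label{eq:mass}
Q_z(O_w)>1-2^{-n-1}
\end{equation}
at $z=z_w$. The left side is lower semicontinuous in $z$. We can therefore
take $V_w$ to be a neighbourhood of $z_w$ on which \eqref{eq:mass} holds,
with diameter at most $2^{-n}$ and with closure in $V_{w^-}$.

Identify infinite binary sequences $x$ with the points of the Cantor set
$X$, and write $x|n$ for the first $n$ digits. The sets $V_{x|n}$ have a
single common point $z(x)$, which depends continuously on $x$. The sets
$K_x:=\bigcap_{n\ge1}\overline O_{x|n}$ are disjoint, and
$Q_{z(x)}(K_x)\ge1/2$ by \eqref{eq:mass}. The set $\{(x,u):u\in K_x\}$ is
compact and projects injectively onto $K:=\bigcup_xK_x$. Hence $K$ is
compact, and the map $\xi:K\to X$ taking $K_x$ to $x$ is continuous.

Let $\mu_x$ be the restriction of $Q_{z(x)}$ to $K_x$, which defines a
Borel kernel, and take $\omega\equiv1$. By \eqref{eq:Ppi},
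\[
P_\pi\le P+\int Q_{z(x)}\,\pi(dx).
\]
The right side is a multiple of a mixture of members of $\cP$, so
$P_\pi\in\cP$. All the assumptions of \S\ref{sec:family} now hold, for any
proper rule on $\cP$. Proposition~\ref{prop:ties} gives $\pi\ne0$ such that
$P_\pi$ ties with $P_{\pi/2}$. These distributions differ on $[0,\tau]$,
since $\mu_\pi(K)\ge\pi(X)/2>0$. This proves:

\begin{theorem}
\label{thm:dom}
Let $\cP$ be an analytic class of distributions that is solid and closed
under mixing. There is a strictly proper scoring rule on $\cP$ if and only
if $\cP$ is dominated. If it is dominated, \eqref{eq:rule} is such a rule
for a suitable $\nu$. If it is not, then for every proper rule there are
distinct $P,Q\in\cP$ with $S_c(P,Q)=S_c(P,P)$ for all $c\in[0,\infty)$.
\end{theorem}

In particular, no rule is strictly proper on all distributions, or on all
continuous distributions. Closure under mixing cannot be weakened to
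closure under countable mixing, as the undominated class $\cP_\nu$ shows.

\section{Examples}
\label{sec:ex}

Write $D$ for the sum in \eqref{eq:rule}.

\subsection{Brier type rule}

Take $\psi(x)=x/(1+x)$, and put $y_Q:=\lambda_Q/(1+\lambda_Q)$, with
$y_Q=1$ where $\lambda_Q=\infty$. Then
\[
S(m,\delta,Q)=\int_0^my_Q(u)^2\,\nu(du)+\{1-y_Q(m)\}^2\,\delta+D .
\]
Its entropy lies in $[0,2]$ for every survival and censoring distribution.

\subsection{Tsallis type rule}

The choice $\psi(x)=x^\beta$, with $0<\beta<1$, gives
\[
S(m,\delta,Q)=(1-\beta)\int_0^m\lambda_Q(u)^\beta\,\nu(du)
+\beta\lambda_Q(m)^{\beta-1}\,\delta+D .
\]

\subsection{Log type rule}

The choice $\psi(x)=(1+x)\log(1+x)-x\log x$ gives
\[
S(m,\delta,Q)=\int_0^m\log\{1+\lambda_Q(u)\}\,\nu(du)
+\log\{1+1/\lambda_Q(m)\}\,\delta+D .
\]

\subsection{Rules that cannot be extended}
\label{sec:steep}

Suppose instead that $\psi'(\infty)=-\infty$, as happens for $-x^2$ and
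$x-x\log x$. Score absolutely continuous forecasts as in \cite{dawid}, that
is, by the first line of \eqref{eq:rule} with Lebesgue measure. Let $P$ be
the unit mass at $1$. Let $Q_n$ have hazard $n$ within distance
$\epsilon_n<1$ of $1$, and hazard $1$ elsewhere, where
$\epsilon_n|\gamma(n)|\le1$. Then
\[
S_1(P,Q_n)\le|\gamma(1)|+1+\psi'(n)\longrightarrow-\infty ,
\]
so no finite value of $H_1(P)$ is compatible with propriety.

Thus, for $\psi$ continuous and strictly concave on $[0,\infty)$, Dawid's
rule has a proper extension to all distributions if and only if
$\psi'(\infty)>-\infty$. This condition can always be met by altering
$\psi$ above a chosen level, which leaves unchanged the score of any
forecast whose hazard stays below that level.

\section{Application to the exponential distribution}

With $\nu$ Lebesgue measure, the total score of an exponential forecast
differs from that in \cite{dawid} only by the number of failures. The
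fitted rate $\sum\delta_i/\sum m_i$ found there is therefore retained. The
fitted model can now be compared, on new data and by one strictly proper
rule, with models that place atoms at any times they choose.

Now let the truth $P$ be exponential with rate $\alpha$, and take any
$\alpha'>\alpha$. Apply Theorem~\ref{thm:ties} with
$\eta(du)=(\alpha'-\alpha)\,du$. Under any rule that is proper on all
continuous distributions, some forecasts uniformly as close as we like to
the exponential with rate $\alpha'$ have exactly the same expected score as
the truth, for every $c$.

Restricting the modulus of continuity does not help unless it restores
absolute continuity. Let $\omega$ be positive and non-decreasing, with
$\omega(r)/r$ non-increasing. Let $\mathcal H_\omega$ be the solid class of
distributions $Q$ on $[0,\infty)$ with $\sup_IQ(I)/\omega(|I|)<\infty$. It
contains $P$, since $\omega(r)\ge\omega(1)\min\{r,1\}$. It contains $P^\pi$
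for every compactly supported $\omega$-smooth $\pi$, since
$P^\pi\le P+\pi$. So Theorem~\ref{thm:ties} applies if
$\omega(r)/r\to\infty$ as $r\to0$. Otherwise every member of
$\mathcal H_\omega$ has a bounded density, and Theorem~\ref{thm:main}
applies.

\begin{corollary}
There is a strictly proper rule on $\mathcal H_\omega$ if and only if
$\omega(r)=O(r)$ as $r\to0$. In particular there is none for H\"older
continuous distribution functions of any given exponent below $1$, nor for
the modulus $r\log(e+1/r)$.
\end{corollary}

\section*{Comment}

The hazard-based rule for absolutely continuous distributions was stated by
Dawid and Musio \cite[\S3.5]{dm} and proved proper by Dawid \cite{dawid}.
The first integral in \eqref{eq:d} is his discrepancy. Rindt et al.\
\cite{rindt} prove propriety of the censored log-likelihood, which also
requires densities. The censored Brier and ranked probability scores
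discussed in \cite{jonkers,taggart,yan} need no densities, but they use
other information. Taggart et al.\ \cite{taggart} assume a known censoring
horizon, Jonkers et al.\ \cite{jonkers} use the censoring time or its
distribution, and Yanagisawa \cite{yan} uses weights computed from the true
survival distribution. Theorem~\ref{thm:dom} shows that strict propriety on
all distributions cannot be had from $(m,\delta)$ and the forecast alone.
Unlike a ranked probability score, \eqref{eq:rule} gives no credit for
putting an atom near the right place, or for approximating a density by
many small atoms.

Several of the devices used here are borrowed. Treating a singular part
through the slope at infinity comes from the theory of convex functions of
measures \cite{gs}. The sum in \eqref{eq:rule} is the ordinary Brier score,
applied to each discrete hazard. Lemma~\ref{lem:split} rests on the
standard link between proper scores and supergradients of the entropy
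\cite{gr}. Lemma~\ref{lem:baire} adapts Baire's argument that a
semicontinuous function has points of continuity, and the conflict between
strict convexity and rapid oscillation is familiar in the calculus of
variations \cite{visintin}. The construction of the sets $K_x$ is a version
of the perfect set theorem of Burgess and Mauldin \cite{bm}.

\end{document}
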